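\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\re}{\operatorname{Re}}

\title{The exact Bourgain constant of a generic set for $q>8$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $M\subset\Z_N$ be a random set of expected size $\lambda N^{2/q}$, and let $B_q(M)$ be the best constant in Bourgain's inequality $\|\widehat f\|_{L^q(\mu)}\le B\|\widehat f\|_{L^2(\mu)}$ for signals supported in $M$. We prove that for every $q>8$ and $\lambda>0$,
\[
B_q(M)^q\longrightarrow \Gamma(1+q/2)+\lambda^{q/2}
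\]
in probability, and that the indicator function of $M$ is asymptotically extremal. The exponent $8$ is sharp: the formula fails for every $2<q\le 8$ when $\lambda$ is small, and it fails for $q=8$, $\lambda=1$. The main ingredient is a sharp Khinchin inequality for dependent characters. For $q>8$, the Gaussian constant remains valid provided that any $d$ independent relations involve at least $qd/2$ of the characters.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

For a set $M\subset\Z_N$ and an exponent $q>2$, consider
\[
B_q(M)=\max\left\{\frac{\|\widehat f\|_{L^q(\mu)}}{\|\widehat f\|_{L^2(\mu)}}:\ f\neq0\text{ is supported in }M\right\}.
\]
Bourgain \cite{Bourgain} proved that this quantity is typically bounded when $M$ is a random set of size $N^{2/q}$. Aldaleh et al.\ \cite{FR} use his theorem to show that signals supported in such sets have a large Fourier ratio $\mathrm{FR}(f)=\|\widehat f\|_1/\|\widehat f\|_2$. Since the size of the constant matters in applications, they estimate it numerically, using indicator functions in place of the maximum over all signals.

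We determine how small the constant can be made. For $q>8$ we find its exact limit and show that testing on the indicator function is legitimate. We then give examples showing that $8$ cannot be lowered.

\subsection{Structure of this paper}
\begin{itemize}
\item Subsections \ref{ss:not} and \ref{ss:back} contain the notation and the results we quote.
\item Subsection \ref{ss:main} states the main theorem, and Subsection \ref{ss:ex} gives the examples.
\item Subsection \ref{ss:kh} states the Khinchin inequality, and a lemma that handles small coefficients.
\item Section \ref{s:num} compares the results with the experiments of \cite{FR}.
\item Section \ref{s:proofs} contains the proofs.
\end{itemize}

\subsection{Normalization and notation}\label{ss:not}
As in \cite{FR}, $\chi(t)=e^{2\pi it/N}$ and $\widehat f(m)=N^{-1/2}\sum_x\chi(-xm)f(x)$. The uniform probability measure on $\Z_N$ is $\mu$, while $\|\cdot\|_p$ refers to counting measure. We put
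\[
F_a(m)=\sum_x a(x)\chi(xm),
\]
so that $B_q(M)$ is the maximum of $\|F_a\|_{L^q(\mu)}$ over $a$ supported in $M$ with $\|a\|_2=1$.

A \emph{generic set of size $n$} contains each point of $\Z_N$ independently with probability $n/N$. Limits are taken as $N\to\infty$ through all integers. A Steinhaus variable is uniform on the unit circle $\mathbb T$. The letter $G$ denotes a circular complex Gaussian with $\E|G|^2=1$, independent of everything else, so that $\E|G|^q=\Gamma(1+q/2)$. We write $(\nu)_\ell=\nu(\nu-1)\cdots(\nu-\ell+1)$.

\subsection{Some background results}\label{ss:back}
Talagrand \cite{Talagrand} gave a second proof of Bourgain's theorem. Burstein, Iosevich and Krause \cite{BIK} recently gave a third, with polynomially small failure probability. These arguments apply to all bounded orthogonal systems and do not identify the constant. We know of no earlier determination of its limit at size $N^{2/q}$ for any $q>2$.

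We use three known results. The first is \cite[Lemma 2.1 and (2.2)]{BIK}, with the free parameter there set to $\varepsilon\log N$.

\begin{theorem}\label{t:BIK}
Let $r>2$, $r'=r/(r-1)$ and $0<\varepsilon<1$. Let $S$ be a uniformly random subset of $\Z_N$ of a given cardinality. With probability $1-o(1)$, every $g:\Z_N\to\mathbb C$ satisfies
\[
\sum_{x\in S}\Big|\int g(m)\chi(-xm)\,d\mu\Big|^2\le C_{r,\varepsilon}\Big(\|g\|_{L^{r'}(\mu)}^2+|S|N^{\varepsilon-1}\|g\|_{L^2(\mu)}^2\Big).
\]
\end{theorem}

The second is due to Baernstein and Culverhouse \cite{BC}.

\begin{theorem}\label{t:BC}
If $q\ge4$ and the $\omega_j$ are independent Steinhaus variables, then $\E|\sum_j\sqrt{x_j}\,\omega_j|^q$ is a Schur-concave function of $x\in[0,\infty)^k$.
\end{theorem}

\begin{definition}
A subgroup $L\subset\Z^k$ is \emph{$\nu$-sparse} if the supports of any $d$ linearly independent elements of $L$ cover at least $\nu d$ coordinates.
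\end{definition}

The third is the discrete Brascamp--Lieb inequality \cite{BCCT}, with the constant $1$ obtained in \cite{CDKSY} for torsion-free groups, applied to the coordinate maps of $L$.

\begin{theorem}\label{t:BL}
If $\nu\ge1$, $L\subset\Z^k$ is $\nu$-sparse and $v_j:\Z\to[0,\infty)$, then
\[
\sum_{r\in L}\prod_jv_j(r_j)\le\prod_j\|v_j\|_\nu .
\]
\end{theorem}

\subsection{The value of Bourgain's constant}\label{ss:main}

\begin{theorem}\label{t:main}
Fix $q>8$. Let $M$ be a generic set of size $n$, where $n\to\infty$ and $n/N^{2/q}\to\lambda\in[0,\infty)$. Then
\begin{equation}\label{e:main}
B_q(M)^q\longrightarrow\Gamma(1+q/2)+\lambda^{q/2}
\end{equation}
in probability. The ratio $\|\widehat{1_M}\|_{L^q(\mu)}^q/\|\widehat{1_M}\|_{L^2(\mu)}^q$ has the same limit.
\end{theorem}

The first term comes from the typical frequencies, and the second from a single peak.

\begin{remark}
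The quantity $B_q(M)$ increases with $M$. With probability $1-o(1)$, a uniformly random set of exactly $\lceil N^{2/q}\rceil$ points can be placed between generic sets with $\lambda=1\pm\varepsilon$. So for $q>8$, the infimum of the constants for which \cite[Theorem 1.5]{FR} holds with probability $1-o(1)$ is
\[
C(q)=\big(\Gamma(1+q/2)+1\big)^{1/q},
\]
and any smaller constant fails with probability $1-o(1)$. For example, $C(10)=121^{1/10}$. By H\"older's inequality \cite[Lemma 1.6]{FR}, with probability $1-o(1)$ every nonzero signal on a generic set of size $N^{1/5}$ has $\mathrm{FR}(f)\ge0.54\sqrt N$.
\end{remark}

\subsection{Two examples}\label{ss:ex}
At size $N^{1/4}$ a generic set begins to contain squares $x+\{0,d_1\}+\{0,d_2\}$, and at size $N^{1/2}$ it begins to contain three-dimensional cubes. One such configuration is enough to break \eqref{e:main}.

\begin{theorem}\label{t:ex}
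Let $M$ be a generic set of size $\lambda N^{2/q}$.
\begin{itemize}
\item[(i)] For every $2<q\le8$ there are $\lambda_0,\delta>0$ such that, for each $0<\lambda\le\lambda_0$,
\[
B_q(M)^q\ge\Gamma(1+q/2)+\lambda^{q/2}+\delta
\]
with probability bounded away from $0$ as $N\to\infty$. The probability tends to $1$ if $q<8$.
\item[(ii)] Let $\lambda=1$. With probability bounded away from $0$ as $N\to\infty$, we have $B_8(M)^8>25.07$ when $q=8$, and $B_4(M)^4>3.37$ when $q=4$. The values given by \eqref{e:main} would be $25$ and $3$.
\end{itemize}
\end{theorem}

We do not determine the limiting behavior of $B_q(M)$ for $2<q\le8$.

\subsection{A Khinchin inequality for dependent characters}\label{ss:kh}
The points of a generic set of size $N^{2/q}$ satisfy many linear relations, but the relations among a bounded number of them form a $(q/2)$-sparse group. The next theorem says that for $q>8$ such relations never push the $q$th moment above its Gaussian value.

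\begin{theorem}\label{t:kh}
Let $q>8$ and let $L\subset\Z^k$ be $(q/2)$-sparse. Let $\zeta$ be Haar distributed on
$L^\perp=\{z\in\mathbb T^k:\prod_jz_j^{r_j}=1\text{ for all }r\in L\}$.
Then for all $a\in\mathbb C^k$ and $\sigma\ge0$,
\[
\E\Big|\sum_ja_j\zeta_j+\sigma G\Big|^q\le\Gamma(1+q/2)\big(\|a\|_2^2+\sigma^2\big)^{q/2}.
\]
\end{theorem}

\begin{remark}
The case $L=\{0\}$ is the sharp Khinchin inequality for Steinhaus sums \cite{BC,KK}. Jakimiuk, Tang and Tkocz \cite{JTT} showed that it holds with a deficit of order $\sum|a_j|^4$. We need a version with the exact leading coefficient, and we show that this deficit pays for all the relations. The proof of Theorem \ref{t:ex} shows that Theorem \ref{t:kh} is false for every $2<q\le8$, with $L=\Z(1,-1,-1,1)$.
\end{remark}

The Gaussian term accounts for the small coefficients, through the following lemma.

\begin{lemma}\label{l:clt}
Let $\alpha<1/4$ and let $M$ be generic of size $n\le N^\alpha$. There are families $\mathcal G_N$ of sets with $\mathbb P(M\in\mathcal G_N)\to1$ and the following property. If $a_N$ is supported in a member of $\mathcal G_N$, $\|a_N\|_2$ is bounded and $\|a_N\|_\infty\to0$, then, uniformly in $\xi\in\Z_N$,
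\[
\int\chi(\xi m)e^{i\re F_{a_N}(m)}\,d\mu=1_{\{\xi=0\}}\,e^{-\|a_N\|_2^2/4}+o(1).
\]
\end{lemma}

Its proof uses the product of Salem and Zygmund \cite{SZ}. The deletion arguments there and in Lemma \ref{l:six} are adapted from Karger's method for counting small cuts \cite{KS} and its version for linear codes \cite{KPS}. A union bound over discrete histories is also central to \cite{BIK}.

\section{Comparison with the numerical experiments}\label{s:num}

The experiments in \cite[Section 2]{FR} take $3\le q\le4$ and report values of $C(q)^{q/(q-2)}$ between $1.5$ and $2.5$. Formula \eqref{e:main} with $\lambda=1$ would give about $2.33$ at $q=3$ and $1.73$ at $q=4$, which lie in that range. These exponents are not covered by Theorem \ref{t:main}, however. By Theorem \ref{t:ex}, the true value at $q=4$ exceeds $1.83$ with probability bounded away from $0$. For $q>8$, an experiment with $f=1_M$ does converge to the true constant.

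\section{Proofs of the main results}\label{s:proofs}

\subsection{Proof of Theorem \ref{t:main}}
We use Theorem \ref{t:kh} and Lemma \ref{l:clt}, which are proved below. Each of the following holds with probability $1-o(1)$.
\begin{itemize}
\item[(a)] $|M|=(1+o(1))n$, and $|F_{1_M}(m)|\le N^{1/q}\log N$ for all $m\ne0$. This follows from Bernstein's inequality.
\item[(b)] $M\in\mathcal G_N$, for a fixed $\alpha\in(2/q,1/4)$.
\item[(c)] $M$ lies in a set $S$ of $\lceil(\lambda+1)N^{2/q}\rceil$ points satisfying Theorem \ref{t:BIK} with $r=2q$ and $\varepsilon=1/8$.
\item[(d)] A given homogeneous integer system in $k$ unknowns, of rank $d>2k/q$, has no solution modulo $N$ in distinct points of $M$. Indeed, it has $O(N^{k-d})$ solutions in $\Z_N^k$, so the expected number in distinct points of $M$ is $O(n^kN^{-d})=o(1)$.
\end{itemize}
There are countably many systems in (d). By a diagonal argument, it suffices to treat a deterministic sequence of sets satisfying each of these conditions for all large $N$.

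Let $a_N$ be unit vectors supported in these sets, and put $F=F_{a_N}$. For the upper bound we may pass to subsequences. Fix $R>1$.

\subsubsection{Bounded values}
List $M$ as $x_1,x_2,\dots$ in decreasing order of $|a_N(x_j)|$. Along a subsequence, $a_N(x_j)\to a_j$ for every $j$, and every relation $\sum_{j\le k}r_jx_j=0$ is eventually true or eventually false. The eventually true ones form a group $L_k\subset\Z^k$, which is $(q/2)$-sparse by (d).

Let $k_N\to\infty$ so slowly that $\sum_{j\le k_N}|a_N(x_j)-a_j|^2\to0$. Let $b_N$ be $a_N$ with its first $k_N$ entries erased. Then $\|b_N\|_\infty\to0$ and $\|b_N\|_2^2\to\sigma^2:=1-\sum_j|a_j|^2$.

Apply Lemma \ref{l:clt} to $zb_N$, for $z\in\mathbb C$, with $\xi=\sum_{j\le k}r_jx_j$. It shows that
\[
\big(\chi(x_1m),\dots,\chi(x_km),F_{b_N}(m)\big)\longrightarrow(\zeta,\sigma G)
\]
in law, where $\zeta$ is Haar distributed on $L_k^\perp$. The function $\min(|z|,R)^q$ is bounded and Lipschitz, so Theorem \ref{t:kh} and Plancherel give
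\begin{equation}\label{e:low}
\limsup_N\int\min(|F|,R)^q\,d\mu\le\Gamma(1+q/2)+C_R\Big(\sum_{j>k}|a_j|^2\Big)^{1/2}.
\end{equation}
The last term disappears as $k\to\infty$.

\subsubsection{Intermediate values}
Let $\beta=\mu(|F|>t)$. Apply (c) to $g=1_{\{|F|>t\}}F/|F|$. By Cauchy--Schwarz,
\[
t^2\beta^2\le\Big|\int F\bar g\,d\mu\Big|^2\le C\big(\beta^{2-1/q}+N^{2/q-7/8}\beta\big).
\]
Hence $\beta\le C(t^{-2q}+N^{2/q-7/8}t^{-2})$. Integrating in $t$,
\begin{equation}\label{e:mid}
\int_{R<|F|\le N^{3/(4q)}}|F|^q\,d\mu\le CR^{-q}+CN^{1/(2q)-1/8}=CR^{-q}+o(1).
\end{equation}

\subsubsection{Large values}
We use the Hal\'asz--Montgomery argument. Let $E=\{m:|F(m)|>N^{3/(4q)}\}$. By (a), the Gram matrix of the vectors $(\chi(xm))_{x\in M}$, $m\in E$, has norm at most $|M|+|E|N^{1/q}\log N$. Thus
\[
\sum_E|F|^2\le|M|+|E|N^{1/q}\log N\le|M|+N^{-1/(2q)}\log N\sum_E|F|^2 .
\]
It follows that $\sum_E|F|^2\le(1+o(1))n$, and so $N^{-1}\sum_E|F|^q\le\lambda^{q/2}+o(1)$. Adding \eqref{e:low} and \eqref{e:mid} and letting $R\to\infty$ proves the upper bound.

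\subsubsection{The lower bound}
Take $a_N=|M|^{-1/2}1_M$. The frequency $m=0$ contributes $|M|^{q/2}/N\to\lambda^{q/2}$ to $\int|F|^qd\mu$. By Lemma \ref{l:clt}, $F\to G$ in law. So the other frequencies contribute at least $\E\min(|G|,R)^q-o(1)$ for every $R$. \qed

\subsection{Proof of Theorem \ref{t:ex}}
Let $\nu=q/2$ and $P=(1+\omega_1)(1+\omega_2)/2$, where $\omega_1,\omega_2$ are independent Steinhaus variables. Then $\E|P|^{2j}=4^{-j}\binom{2j}{j}^2$. Put $Y_s=\sqrt s\,P+\sqrt{1-s}\,G$. The series for the moments of a shifted Gaussian gives
\[
\frac{\E|Y_s|^q}{\Gamma(1+\nu)}=\sum_{j\ge0}\binom\nu j s^j(1-s)^{\nu-j}\,\frac{\E|P|^{2j}}{j!}.
\]
The first five values of $\E|P|^{2j}/j!$ are $1,1,\frac98,\frac{25}{24},\frac{1225}{1536}$. So the sum is $1+\frac18\binom\nu2s^2+O(s^3)$, which exceeds $1$ for small $s>0$. We also obtain $\E|Y_{1/2}|^8=25.071\ldots$.

We now realize $Y_s$ on $M$. We may assume that $M$ contains two independent generic sets $M_1,M_2$ of size $n=\frac12\lambda N^{2/q}$.

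For $D\in\{2,3\}$, let $X$ count the tuples $(x,d_1,\dots,d_D)$ such that $x+\sum_i\{0,d_i\}\subset M_1$ and $\sum r_id_i\ne0$ whenever $0<\|r\|_\infty\le\log N$. Then $\E X\sim N^{D+1}(n/N)^{2^D}$. A subset of $\{0,1\}^D$ of affine dimension $e$ has at most $2^e$ points, and prescribing the corresponding vertices leaves $O(N^{D-e})$ tuples. Therefore
\[
\frac{\operatorname{Var}X}{(\E X)^2}\le C\sum_{e=0}^DN^{-e-1}(N/n)^{2^e}.
\]
For $D=2$ this is $o(1)$ if $q<8$ and $O(1)$ if $q=8$. So $\mathbb P(X>0)\ge(\E X)^2/\E X^2$ tends to $1$ in the first case and is bounded below in the second.

Given such a square, fix $k$ and choose distinct points $y_1,\dots,y_k\in M_2$ at random. Each fixed nontrivial relation among $d_1,d_2,y_1-x,\dots,y_k-x$ has probability $o(1)$. The corresponding characters therefore converge in law to independent Steinhaus variables.

Put the coefficient $\sqrt s/2$ on each vertex of the square, and $\sqrt{(1-s)/k}$ on each $y_i$. As $N\to\infty$ and then $k\to\infty$, the $q$th moment tends to $\E|Y_s|^q$. This proves (i), and (ii) for $q=8$.

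For $q=4$ the variance bound is $O(1)$ with $D=3$. The normalized indicator of the cube has fourth moment $(3/2)^3=3.375$. \qed

\subsection{Proof of Theorem \ref{t:kh}}
Put $\nu=q/2>4$ and $x_j=|a_j|^2$. By homogeneity and continuity, assume that $a\ne0$, $\sigma>0$ and $\sum x_j+\sigma^2=1$.

Multiplying the sum by an independent Steinhaus variable replaces $L$ by $\{r\in L:\sum r_j=0\}$. So we assume that $\sum r_j=0$ on $L$. For nonzero $r\in L$, the number $\ell=\ell(r)=\frac12\sum|r_j|$ is then an integer, and $\ell\ge\max(3,\nu/2)$.

Write $\cM_\theta(Y)=\E|Y|^{2\theta}/\Gamma(1+\theta)$. Let $T(r)$ be the Fourier coefficients of the smooth function $z\mapsto\cM_\nu(\sum a_jz_j+\sigma G)$ on $\mathbb T^k$. Its mean over $L^\perp$ is $\sum_{r\in L}T(r)$. It is enough to prove
\begin{equation}\label{e:goal}
\sum_{r\in L\setminus\{0\}}|T(r)|\le1-T(0).
\end{equation}
Neither side depends on the arguments of the $a_j$, so we take $a_j\ge0$.

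\subsubsection{Two identities}
Let $U_d$ be the first coordinate of a uniform point on the unit sphere of $\mathbb C^{d+1}$. Thus $U_0$ is a Steinhaus variable and $\E|U_d|^2=1/(d+1)$.

Averaging over translations by $\sqrt x\,U_d$ is the Fourier multiplier $H_d(x\partial\bar\partial)$, where $H_d(t)=\sum_i d!\,t^i/(i!(i+d)!)$. For $\sigma G$ the multiplier is $e^{\sigma^2\partial\bar\partial}$. We have
\begin{equation}\label{e:id}
\E\big[\psi(aU_0)\overline{U_0}^{\,d}\big]=\frac{a^d}{d!}\,\E(\partial^d\psi)(aU_d),
\qquad
\big(H_d(t)e^{-\frac t{d+1}}\big)'=-\frac{tH_{d+2}(t)e^{-\frac t{d+1}}}{(d+1)^2(d+2)} .
\end{equation}
The first identity holds for smooth $\psi$, as one checks on monomials in $z,\bar z$. The second follows by comparing coefficients. We shall also use $\partial\bar\partial|z|^{2\theta}=\theta^2|z|^{2\theta-2}$ for $\theta>0$.

Let $Y=\sum a_jU_{d_j}+\sigma G$, with independent summands, and let $v=\E|Y|^2$. Form $Y_\tau$ by multiplying every $a_j$ by $\sqrt\tau$ and increasing $\sigma$ so that the variance remains $v$. Form $Y_{\tau,j}$ from $Y_\tau$ by raising $d_j$ by $2$. Differentiating in $\tau$ with \eqref{e:id} gives, for $\theta>1$,
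\begin{equation}\label{e:interp}
v^\theta-\cM_\theta(Y)=(\theta)_2\sum_j\frac{x_j^2}{(d_j+1)^2(d_j+2)}\int_0^1\tau\,\cM_{\theta-2}(Y_{\tau,j})\,d\tau .
\end{equation}
For $0\le\theta\le1$ we use Jensen's inequality and $1/\Gamma(1+\theta)\le1.13$ instead. Altogether,
\begin{equation}\label{e:dom}
\cM_\theta(Y)\le c_\theta v^\theta,\qquad c_\theta=\begin{cases}1.13,&0\le\theta<1,\\1,&\theta\ge1.\end{cases}
\end{equation}

\subsubsection{The deficit}
Let $\varphi(y)=y(1-y)$ for $0\le y\le\frac13$, and $\varphi(y)=\frac29$ for $y\ge\frac13$.

\begin{lemma}\label{l:def}
If $b\ge\frac49(\nu-2)+\frac18c_{\nu-4}(\nu-2)(\nu-3)$, then
\[
1-T(0)\ge\frac{(\nu)_2}{4b}\sum_jx_j\varphi(bx_j).
\]
\end{lemma}

\begin{proof}
Take all $d_j=0$ and put $A=\sum x_j^2$. Then $Y_{\tau,j}$ has variance $1-\frac23\tau x_j$. Applying \eqref{e:interp} and \eqref{e:dom} to it, and then Bernoulli's inequality, we get
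\[
\cM_{\nu-2}(Y_{\tau,j})\ge1-\tfrac23(\nu-2)\tau x_j-\tfrac14c_{\nu-4}(\nu-2)(\nu-3)\tau^2A .
\]
Insert this into \eqref{e:interp} with $\theta=\nu$. Since $A^2\le\sum x_j^3$,
\[
1-T(0)\ge\tfrac14(\nu)_2\sum_jx_j^2(1-bx_j).
\]
Before applying this bound, split each $x_j>\frac2{3b}$ into equal parts lying in $[\frac1{3b},\frac2{3b}]$. This cannot decrease $T(0)$, by Theorem \ref{t:BC} with $G$ viewed as a limit of Steinhaus sums. Since $y(1-y)\ge\frac29$ on $[\frac13,\frac23]$, the lemma follows.
\end{proof}

\subsubsection{The Fourier coefficients}

\begin{lemma}\label{l:coef}
If $r\in L$ and $\theta=\nu-\ell(r)\ge0$, then
\begin{equation}\label{e:short}
|T(r)|\le c_\theta(\nu)_\ell\Big(1-\sum_j\frac{|r_j|x_j}{|r_j|+1}\Big)^{\theta}\prod_j\frac{x_j^{|r_j|/2}}{|r_j|!}.
\end{equation}
Moreover, for every $u>0$,
\begin{equation}\label{e:long}
\sum_{r\in L,\ \ell>\nu}|T(r)|\le\frac{\Gamma(1+\nu)}{u^\nu}\Big(\sum_{r\in L,\ \ell>\nu}\prod_j\frac{(ux_j)^{|r_j|/2}}{|r_j|!}+\frac{\rho(u)}{\pi\nu}\Big),
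\end{equation}
where $\rho(u)$ is the smaller of $1$ and $\sum_j\min\big(1,\frac{2\nu}{\nu-2}u^2x_j^2\big)$.
\end{lemma}

\begin{proof}
Apply the first identity in \eqref{e:id}, or its conjugate, in each coordinate. The derivatives combine to $(\partial\bar\partial)^\ell$, so
\[
T(r)=(\nu)_\ell\,\cM_\theta\Big(\sum_ja_jU_{|r_j|}+\sigma G\Big)\prod_j\frac{a_j^{|r_j|}}{|r_j|!}.
\]
Now \eqref{e:dom} gives \eqref{e:short}.

If $\nu$ is an integer, then $T(r)=0$ for $\ell>\nu$. Otherwise, the Mellin transform of the Bessel function $J_0$ gives
\[
\frac{|z|^{2\nu}}{\Gamma(1+\nu)}=\frac1{\Gamma(-\nu)}\int_0^\infty\Big(J_0(2|z|\sqrt t)-\sum_{0\le i<\nu}\frac{(-t|z|^2)^i}{i!^2}\Big)\frac{dt}{t^{\nu+1}} .
\]
The polynomial terms do not contribute when $\ell>\nu$. By the Jacobi--Anger expansion and the reflection formula,
\[
|T(r)|\le\Gamma(1+\nu)\frac{|\sin\pi\nu|}\pi\int_0^\infty\prod_j|J_{r_j}(2\sqrt{tx_j})|\,\frac{dt}{t^{\nu+1}} .
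\]
For $t\le u$, use $|J_i(2y)|\le y^{|i|}/|i|!$ and $|\sin\pi\nu|\le\pi(\ell-\nu)$. This gives the first term of \eqref{e:long}.

For $t>u$, put $K(y)=(\sum_{i\in\Z}J_i(2y)^4)^{1/4}$, $\gamma=|J_0(2y)|$ and $\delta=1-\gamma\le y^2$. Since $\sum_iJ_i^2=1$ and $|J_{-i}|=|J_i|$, we have $K(y)\le1$ and
\[
K(y)^4-\gamma^4\le\tfrac12\delta^2(1+\gamma)^2\le\delta^2(2\gamma+2\delta^2)^3\le(\gamma+2\delta^2)^4-\gamma^4 .
\]
The middle step uses $\gamma+2\delta^2\ge\frac78$. Hence $K(y)-\gamma\le\min(1,2y^4)$. As $L$ is $4$-sparse, Theorem \ref{t:BL} gives
\[
\sum_{r\in L\setminus\{0\}}\prod_j|J_{r_j}(2\sqrt{tx_j})|\le\prod_jK(\sqrt{tx_j})-\prod_j|J_0(2\sqrt{tx_j})| .
\]
The right side is at most $1$, and by telescoping it is at most $\sum_j\min(1,2t^2x_j^2)$. Integrating over $t>u$ gives the second term of \eqref{e:long}.
\end{proof}

\subsubsection{The range $\nu\ge19/4$}
Take $u=\nu$ and $t_j=\nu x_j$. Let $\theta_*=\nu-\max(3,\lceil\nu/2\rceil)$, so that $\frac74\le\theta_*\le\frac\nu2$. For nonzero $r\in L$, put $w=1-\frac12\sum_{r_j\ne0}x_j\ge\frac12$. The right side of \eqref{e:short} is at most
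\[
\frac{\Gamma(1+\nu)}{\nu^\nu}\cdot\frac{c_\theta(\nu w)^\theta}{\Gamma(1+\theta)}\cdot\prod_j\frac{t_j^{|r_j|/2}}{|r_j|!}.
\]
Raising $\theta$ by $1$ multiplies $(\nu w)^\theta/\Gamma(1+\theta)$ by $\nu w/(\theta+1)$. This multiplier is at least $1$ if $\theta+1\le\theta_*$, and at least $1.13$ if $\theta<1$. So the middle factor is at most $\Lambda=(\nu w)^{\theta_*}/\Gamma(1+\theta_*)$. The same reasoning gives $\Lambda\ge1$, so the resulting bound also covers the terms of the sum in \eqref{e:long}.

By $y^\theta\le(3\theta/(2e))^\theta e^{2y/3}$ and the monotonicity of the remainder in Stirling's formula,
\[
\frac{\Gamma(1+\nu)}{\nu^\nu}\Lambda\le\kappa\prod_{r_j\ne0}e^{-t_j/3},\qquad\kappa=\sqrt{\nu/\theta_*}\;e^{-\nu/3}(3/2)^{\theta_*}.
\]
We claim that $\kappa\le0.69$. For $\frac{19}4\le\nu\le6$ we have $\theta_*=\nu-3$, and $\kappa$ is log-convex in $\nu$ with endpoint values below $0.688$ and $0.647$. For $\nu>6$ we have $2<\theta_*\le\nu/2$, so $\kappa\le\sqrt2\,(e^{-1/3}\sqrt{3/2})^\nu<0.647$.

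Apply Theorem \ref{t:BL} with $v_j(0)=1$ and $v_j(\pm i)=t_j^{i/2}e^{-t_j/3}/i!$ for $i\ge1$. These values are at most $(3i/(2e))^{i/2}/i!<1$. Hence $\log\|v_j\|_\nu\le\frac2\nu V(t_j)$, where
\[
V(t)=\sum_{i\ge1}\big(t^{i/2}e^{-t/3}/i!\big)^{19/4}.
\]
Maximizing each term gives $V\le0.32$. Factoring out the first term gives
\begin{equation}\label{e:V}
V(t)\le(1+t^2/22)\,t^{19/8}e^{-19t/12}\qquad(0\le t\le3/2).
\end{equation}
Since $t^{11/8}e^{-19t/12}\le0.2083$, the two bounds imply $V(t)\le0.23\,t$ for all $t$.

Thus $X=\frac2\nu\sum V(t_j)\le0.46$, and $e^X-1\le1.27X$. Also $\Gamma(1+\nu)/(\pi\nu^\nu)\le0.0154$ and $2\nu/(\nu-2)\le3.46$. We conclude that
\[
\sum_{r\in L\setminus\{0\}}|T(r)|\le\frac1\nu\sum_j\Big(1.76\,V(t_j)+0.0154\min(1,3.46\,t_j^2)\Big).
\]
In this range Lemma \ref{l:def} applies with $b=(\nu)_2/8$, and gives $1-T(0)\ge\frac2\nu\sum_jt_j\varphi(15t_j/32)$. It remains to check that
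\[
1.76\,V(t)+0.0154\min(1,3.46\,t^2)\le2t\,\varphi(15t/32).
\]
For $t\ge\frac{32}{45}$, the left side is at most $(0.405+0.022)t<\frac49t$, as required.

For $t\le\frac{32}{45}$, put $y=1-\frac{15}{32}t$. Then $y\ge\frac23$ and $y\ge e^{-0.571t}$. By \eqref{e:V} and $t^{3/8}e^{-1.012t}\le0.474$, the left side is at most $(0.854+0.080)t^2y$. The right side equals $0.9375\,t^2y$. This proves \eqref{e:goal} for $\nu\ge19/4$.

\subsubsection{The shortest relations}
Near $\nu=4$ we need a better count of the relations with $\ell=3$. Such a relation has either six entries $\pm1$, or four entries $\pm1$ and one entry $\pm2$. Put $\eta(r)=1$ in the first case and $\eta(r)=\frac9{10}$ in the second.

\begin{lemma}\label{l:six}
Let $\mathcal R\subset\{r\in L:\ell(r)=3\}$ contain at most one element of each pair $\pm r$. Then for all $h\in[0,\infty)^k$,
\[
W(h):=\sum_{r\in\mathcal R}\eta(r)\prod_jh_j^{|r_j|}\le\frac1{30}\Big(\Big(\sum_jh_j^3\Big)^2+\sum_jh_j^6\Big).
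\]
\end{lemma}

\begin{proof}
Let $P_d(h)=Z_3^2+Z_6$, where $Z_p$ is the sum of the $p$th powers of the $4d+1$ largest entries of $h$, padded with zeros if necessary. We show by induction that $W\le P_d/30$ when $\mathcal R$ has rank at most $d$.

If $d=1$, there is at most one relation $r$. If its support has six points, the claim follows from the AM--GM inequality. If it has five, split the term of the doubled coordinate into two halves in $Z_3$ and in $Z_6$. Then AM--GM gives
\[
P_1\ge(36\cdot2^{-2/3}+6\cdot2^{-1/3})\prod_jh_j^{|r_j|}\ge27\prod_jh_j^{|r_j|}.
\]

Now let $\mathcal R$ have rank $d\ge2$, and remove the coordinates that it does not use. At least $4d+1$ remain, because $\nu>4$. Suppose that $W/P_d$ attains a maximum $\gamma>\frac1{30}$ at $h$, and let $y$ be the $(4d+1)$st largest entry of $h$. Then $y>0$, since the relations supported on $4d$ given coordinates have rank less than $d$.

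Raising the smaller entries to $y$ does not decrease $W$ or change $P_d$. So we may assume that $y=\min_jh_j$. Let $S=\{j:h_j=y\}$. Multiply the entries in $S$ by $e^s$ and differentiate at $s=0$. By maximality,
\[
W'=\gamma P_d'\le\gamma|S|(6Z_3y^3+6y^6).
\]
On the other hand, let $W_j$ be the part of $W$ with $r_j=0$. These relations have rank less than $d$, so $W_j\le P_{d-1}/30<\gamma P_{d-1}$. Therefore
\[
W'\ge\sum_{j\in S}(W-W_j)>\gamma|S|(P_d-P_{d-1})\ge\gamma|S|(8Z_3y^3-12y^6).
\]
Together these give $Z_3<9y^3$, which is impossible since $4d+1\ge9$.
\end{proof}

\subsubsection{The range $4<\nu\le19/4$}
Put $h_j=a_je^{-(\nu-3)x_j/2}$. Since $\frac12e^{(\nu-3)/3}<\frac9{10}$, the bound \eqref{e:short} gives $|T(r)|\le(\nu)_3\,\eta(r)\prod h_j^{|r_j|}$ when $\ell=3$. By Lemma \ref{l:six}, Cauchy--Schwarz and $1+x\le e^x$,
\begin{equation}\label{e:three}
\sum_{\ell=3}|T(r)|\le\frac{(\nu)_3}{15}\sum_jx_j^2(1+x_j)e^{-3(\nu-3)x_j}\le\frac{(\nu)_2}4\sum_j\beta x_j^2e^{-(3\nu-10)x_j},
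\end{equation}
where $\beta=\frac4{15}(\nu-2)<0.734$.

For $\ell\ge4$ we use Theorem \ref{t:BL} with $v_t(i)=t^{|i|/2}/|i|!$. We claim that
\begin{equation}\label{e:norm}
\nu\log\|v_t\|_\nu\le1.21\,t\min(t,2)^{1/3}.
\end{equation}
\begin{itemize}
\item For $t\le1$, use $\|v_t\|_\nu^\nu\le1+2.13t^2$ and $\log(1+y)\le y/\sqrt{1+y}\le0.728y^{2/3}$.
\item For $1\le t\le2$, we have $\|v_t\|_\nu^\nu\le1+2t^{19/8}+2\sum_{i\ge2}t^{2i}/i!^4$. The logarithm of the right side is convex in $s=\log t$, so its endpoint values show that it is at most $1.14+2.11s$. The tangent to $1.21e^{4s/3}$ at $s=0.2$ is at least $1.158+2.106s$, which is larger on $[0,\log2]$.
\item For $t\ge2$, use $\|v_t\|_\nu^4\le1+2\sum_{i\ge1}t^{2i}/i!^4\le e^{5t/4}$ and $\frac5{16}\nu\le1.21\cdot2^{1/3}$. The exponential bound follows by comparing Taylor series, with the help of $1.25t+0.3t^3\ge1.22t^2$ and $0.025(t^3+t^5)\ge0.05t^4$.
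\end{itemize}
Let $E=\sum x_j\min(x_j,\frac15)$ and $u=(2000/E)^{1/4}\ge10$. By \eqref{e:norm} and H\"older's inequality,
\[
\sum_j\log\|v_{ux_j}\|_\nu\le\frac{1.21}\nu u^{4/3}E^{1/3}\le\frac{15.25}\nu .
\]
We have $\Gamma(1+\nu)u^{-\nu}\le(\nu)_4u^{-4}$ and $1/(\pi\nu)<0.08$. So Lemma \ref{l:coef} and Theorem \ref{t:BL} give
\begin{equation}\label{e:four}
\sum_{\ell\ge4}|T(r)|\le1.13\,(\nu)_4\big(e^{15.25/\nu}-0.92\big)\frac E{2000}\le\frac{(\nu)_2}4\cdot0.26\,E .
\end{equation}
For the last step, note that $(\nu-2)(\nu-3)(e^{15.25/\nu}-0.92)$ is less than $115$ at $\nu=\frac{19}4$. It is increasing on our range, since its logarithmic derivative is at least $(8+12-16)/\nu^2$.

Take $b=\frac49(\nu-2)+\frac{1.13}8(\nu-2)(\nu-3)<1.903$ in Lemma \ref{l:def}. We have $\beta b\le0.33(3\nu-10)$, because the left side is convex in $\nu$ and the inequality holds at $\nu=4$ and $\nu=\frac{19}4$. By \eqref{e:three} and \eqref{e:four}, with $y=bx_j$, it remains to check that
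\[
\beta ye^{-\beta y/0.33}+0.26\min(y,0.381)\le\varphi(y).
\]
For $y\ge\frac13$, the left side is at most $0.33/e+0.0991<\frac29$.

For $y\le\frac13$, it is enough that $\beta e^{-3\beta y}+0.26\le1-y$. By convexity we need only check the endpoints, where this follows from $0.734+0.26<1$ and $1/e+0.26<\frac23$. This proves \eqref{e:goal} for all $\nu>4$. \qed

\subsection{Proof of Lemma \ref{l:clt}}
Fix $\alpha<\alpha'<\frac14$ and put $\varepsilon=(\alpha'-\alpha)/2$. Fix also $R\ge1$ and $0<\delta<1$. We construct a family of sets, of probability $1-o(1)$, for which the conclusion holds with error $O(\delta)+o(1)$ whenever $\|a_N\|_2\le R$. The implied constant depends only on $R$ and $\alpha'$. A diagonal argument in $R$ and $\delta$ then gives the lemma.

\subsubsection{Reduction to a product}
Let $\Omega$ be a finite $\delta$-net in $\{\frac12<|z|\le1\}$. Call a vector \emph{admissible} if each nonzero entry has the form $h\omega$, where $\omega\in\Omega$ and $h\in[1/N,1]$ is a power of $2$. We call $h$ the \emph{level} of the entry.

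The integral in the lemma is $1$-Lipschitz in $a_N\in\ell^2$. So at a cost of $O(\delta)+o(1)$, we may round $a_N$ to an admissible vector $a$ whose squared levels sum to at most $4R^2$. We may assume that $a\neq 0$.

For a vector $b$, put
\[
g_b(m)=\chi(\xi m)\prod_x\big(1+i\re(b(x)\chi(xm))\big),\qquad\Psi(b)=\int g_b\,d\mu .
\]
Then $|g_b|\le e^{\|b\|_2^2/2}$, and $\Psi$ is real-affine in each entry of $b$.

We have $1+iy=\exp(iy+y^2/2+O(|y|^3))$ for small real $y$. Also, $\sum_x(\re(b(x)\chi(xm)))^2$ differs from $\frac12\|b\|_2^2$ by at most $\|b\|_\infty\|b\|_2$ in $L^2(\mu)$. Hence, for bounded $\|b\|_2$,
\begin{equation}\label{e:SZ}
\Psi(b)=e^{\|b\|_2^2/4}\int\chi(\xi m)e^{i\re F_b(m)}\,d\mu+O(\|b\|_\infty).
\end{equation}
It suffices to show that $\Psi(a)=\Psi(0)+O(\delta)+o(1)$.

\subsubsection{A deletion process}
We modify $a$ in stages, one for each power of two $h\in[1/N,\eta]$ in increasing order, where $\eta=\|a\|_\infty^{1/2}=o(1)$.

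At stage $h$, visit in increasing order the points $x\in\{0,\dots,N-1\}$ whose current level is $h$. Let $b$ be the current vector with the entry at $x$ erased.
\begin{itemize}
\item If $|\int g_b(m)\chi(\pm xm)\,d\mu|\le\delta h$ for both signs, erase the entry. This changes $\Psi$ by at most $\delta h^2$.
\item Otherwise, toss a fair coin and either double the entry or erase it. This preserves the mean of $\Psi$. We call an erasure of this kind a \emph{hit}.
\end{itemize}
Let $Q$ be the sum of $h^2$ over all doublings so far, and $H$ the sum of $h^2$ over all hits. Stop at once if $Q$ exceeds $D=(4R^2+2)/(1-4\alpha')$.

The squared norm of the current vector is then always at most $K=4R^2+4(D+1)$. By Plancherel, for given $b$ and $\xi$, at most $2e^K\delta^{-2}h^{-2}$ points $x$ can lead to a coin toss.

\subsubsection{There are few hits}
We claim that, with probability $1-o(1)$, the set $M$ has the following property. For every $\xi$ and all coin tosses, a stage $h$ that starts from an admissible vector supported on $k$ points of $M$ has at most
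\begin{equation}\label{e:hits}
\alpha'k+N^{-\varepsilon}h^{-2}+4
\end{equation}
hits, as long as the squared norm stays at most $K$.

We may assume that $k\le|M|\le N^{1/4}$. Fix $h$, $k$, and a number $l\le k$ exceeding \eqref{e:hits}. In particular, $h^{-2}\le N^\varepsilon k$. We count the $k$-point supports $S\subset\Z_N$ from which exactly $l$ hits are possible.

First record $\xi$ and, for each $j$, the initial entry and the fate of the $j$th smallest point of $S$. There are at most $N(C\log N)^k$ records. Next specify the points that are not hits, in at most $\binom N{k-l}\le e^k(N/k)^{k-l}$ ways.

Finally, recover the hits from last to first. When a hit was visited, the earlier hits had already been erased, so its vector $b$ is determined by what we know. This leaves at most $CN^\varepsilon k$ choices for each hit.

For large $N$, the expected number of these supports contained in $M$ is therefore at most
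\[
N^{1+2\varepsilon k}\Big(\frac nk\Big)^k\Big(\frac{k^2}N\Big)^l\le N^{1+2\varepsilon k}\,n^kN^{-\alpha'k}N^{-2}\le N^{-1}.
\]
There are $O(N^{1/2}\log N)$ triples $(h,k,l)$, so the claim follows.

\subsubsection{Conclusion}
Fix such a set $M$. From now on, probabilities refer to the coins.

Let $k_h$ be the size of the support at the start of stage $h$. Each of its points was either doubled at stage $h/2$ or had initial level at least $h$. Summing over the stages that are started, we get $\sum_hk_hh^2\le4Q+8R^2$.

By \eqref{e:hits}, $H\le4\alpha'Q+2R^2+o(1)$. Putting $Z=Q-H$, we obtain, for large $N$,
\[
(1-4\alpha')Q\le Z+4R^2+1 .
\]
The process $Z$ is a martingale with increments $\pm h^2$. Hence $\E H=\E Q\le D$, and $\E Z^2\le\eta^2\E(Q+H)=o(1)$. Stopping early forces $Z>1$, so it has probability $o(1)$.

The number of stages $h\in[2\|a\|_\infty,\eta]$ tends to infinity, so one of them contributes $o(1)$ to $\E Q$. Let $b_*$ be the vector at the end of that stage, or at the early stop if that comes first. Unless the process stopped early, every entry of $b_*$ was doubled in that stage. Thus $\|b_*\|_2\to0$ in probability. Since $|\Psi(b_*)|\le e^{K/2}$, \eqref{e:SZ} gives $\E\Psi(b_*)=\Psi(0)+o(1)$.

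Finally, only erasures of the first kind change the mean of $\Psi$. Therefore
\[
|\Psi(a)-\E\Psi(b_*)|\le\delta\,\E\sum_hk_hh^2\le\delta(4D+8R^2),
\]
which completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{FR} K. Aldaleh, W. Burstein, G. Garza, G. Hart, A. Iosevich, J. Iosevich, A. Khalil, J. King, N. Kulkarni, T. Le, I. Li, A. Mayeli, B. McDonald, K. Nguyen and N. Shaffer, \emph{The Fourier Ratio and complexity of signals}, arXiv:2511.19560.

\bibitem{BC} A. Baernstein II and R. Culverhouse, \emph{Majorization of sequences, sharp vector Khinchin inequalities, and bisubharmonic functions}, Studia Math. 152 (2002), 231--248.

\bibitem{BCCT} J. Bennett, A. Carbery, M. Christ and T. Tao, \emph{Finite bounds for H\"older--Brascamp--Lieb multilinear inequalities}, Math. Res. Lett. 17 (2010), 647--666.

\bibitem{Bourgain} J. Bourgain, \emph{Bounded orthogonal systems and the $\Lambda(p)$-set problem}, Acta Math. 162 (1989), 227--245.

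\bibitem{BIK} W. Burstein, A. Iosevich and B. Krause, \emph{Bourgain's $\Lambda(p)$ selection theorem: a greedy proof with polynomial failure bounds}, arXiv:2609.12566.

\bibitem{CDKSY} M. Christ, J. Demmel, N. Knight, T. Scanlon and K. Yelick, \emph{On H\"older--Brascamp--Lieb inequalities for torsion-free discrete Abelian groups}, arXiv:1510.04190.

\bibitem{JTT} J. Jakimiuk, C. Tang and T. Tkocz, \emph{Khinchin inequalities for uniforms on spheres with a deficit}, arXiv:2506.22040.

\bibitem{KS} D. Karger and C. Stein, \emph{A new approach to the minimum cut problem}, J. ACM 43 (1996), 601--640.

\bibitem{KPS} S. Khanna, A. Putterman and M. Sudan, \emph{Code sparsification and its applications}, Proceedings of SODA 2024.

\bibitem{KK} H. K\"onig and S. Kwapie\'n, \emph{Best Khintchine type inequalities for sums of independent, rotationally invariant random vectors}, Positivity 5 (2001), 115--152.

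\bibitem{SZ} R. Salem and A. Zygmund, \emph{On lacunary trigonometric series}, Proc. Nat. Acad. Sci. USA 33 (1947), 333--338.

\bibitem{Talagrand} M. Talagrand, \emph{Sections of smooth convex bodies via majorizing measures}, Acta Math. 175 (1995), 273--300.

\end{thebibliography}
\end{document}
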